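# Existence-Neutral Situated Conditional Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Situated conditionals allow an agent to describe dodos without knowing whether dodos exist. We ask whether its conclusions can be equally *neutral*: can learning that $\gamma$ is false leave all conclusions about situations in which $\gamma$ is true unchanged? No entailment that selects one epistemic model for each knowledge base has this property, because neutrality requires unboundedly many tiers of infinite ranks. Once these are allowed, and subject to two postulates on fresh atoms that minimal closure satisfies, there is a unique pointwise least neutral way of selecting models. The resulting *neutral closure* agrees with minimal closure on all plausible situations. Its ranks are the values of a game in which a belief is paid for only the first time it is violated. Deciding it is PSPACE-complete, even with logarithmically many atoms, whereas a non-minimal neutral entailment needs only polynomially many satisfiability checks. Finally, neutrality cannot be extended to beliefs held within arbitrary situations if the plausible valuations are to remain those of minimal closure.

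## 1. Introduction

Much of what we know about a kind of thing does not depend on whether such things are still around. Casini, Meyer and Varzinczak [2] introduced *situated conditionals* to represent knowledge of this sort. The statement $\alpha\mid\!\sim_\gamma\beta$ says that, in the situation $\gamma$, if $\alpha$ then normally $\beta$. It is read as an expectation when $\gamma$ is plausible and as a counterfactual otherwise, so it can be asserted without knowing which reading applies. They also defined an entailment relation, *minimal closure*, which makes every valuation as typical as possible and reduces to polynomially many classical checks.

The statements are thus indifferent to what exists. The conclusions are not.

**Example 1.1.** Birds normally have wings, dodos are necessarily birds, and there are no unicorns:

$$K=\{\,b\mid\!\sim_b w,\quad d\wedge\neg b\mid\!\sim_{d\wedge\neg b}\bot,\quad \mathit{un}\mid\!\sim_\top\bot\,\}.$$

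Minimal closure concludes that, in a situation with dodos, dodos normally have wings ($d\mid\!\sim_d w$) and there are still no unicorns ($\mathit{un}\mid\!\sim_d\bot$). Now the agent learns that dodos are extinct ($d\mid\!\sim_\top\bot$). Both conclusions disappear, although the new statement is exactly what the situation $d$ asks us to set aside.

We call an entailment *neutral* if news of this kind never affects conclusions about the situations it rules out. Is there a neutral entailment, and is there a most typical one? For entailments that select one model per knowledge base, the answers are as follows.

- Neutrality is impossible with the two tiers of ranks used in [2], or with any bounded number (Theorem 3.1). A neutral entailment with the same plausible valuations as minimal closure cannot extend minimal closure (Theorem 3.2).
- With unboundedly many tiers and two postulates on fresh atoms, there is a least neutral selection of models (Theorem 4.1). It changes nothing in plausible situations.
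- This least selection is PSPACE-complete (Theorem 5.1). Minimality alone [2] and neutrality alone (Theorem 5.2) can each be had in $\Delta_2^{\mathrm P}$.
- The same requirement for statements $\gamma\mid\!\sim_\sigma\bot$ with arbitrary $\sigma$ cannot be met while keeping the plausible valuations of minimal closure (Theorem 3.3).

Section 2 fixes the semantics. Section 3 introduces neutrality and establishes its limits. Section 4 constructs the neutral closure, and Section 5 deals with its computation. Sections 6 and 7 discuss related work and conclude. The longer proofs are collected in the appendix.

## 2. Formal background

Sentences are propositional, over a countably infinite supply of atoms. A *situated conditional* (SC) is a statement $c=\alpha\mid\!\sim_\gamma\beta$. A valuation *falsifies* $c$ if it satisfies $\alpha\wedge\gamma\wedge\neg\beta$. A *knowledge base* (KB) is a finite set of SCs. It is *consistent* if some valuation falsifies none of its members; this is equivalent to the definition in [2].

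We write $\dagger\gamma$ for the *extinction statement* $\gamma\mid\!\sim_\top\bot$, and $K+\gamma$ for $K\cup\{\dagger\gamma\}$. When a finite set of atoms is fixed, a *cell* is a complete conjunction of literals over it.

### 2.1. Tiered interpretations

The set of *ranks* is $\mathbb N^2\cup\{\infty\}$, ordered lexicographically with $\infty$ on top. It is a well-order and a complete lattice. The *tier* of $\langle t,i\rangle$ is $t$. We use three monotone operations, each of which fixes $\infty$:

$$\langle t,i\rangle^{+}=\langle t,i+1\rangle,\qquad \langle t,i\rangle^{\uparrow}=\langle t+1,0\rangle,\qquad \langle t,i\rangle\oplus k=\langle t+k,i\rangle .$$

The first two commute with the third.

**Definition 2.1 (Tiered Interpretation).** A *tiered interpretation* $E$ is a map from valuations to ranks that depends on finitely many atoms. A valuation $u$ is *possible* if $E(u)\neq\infty$. To evaluate $\alpha\mid\!\sim_\gamma\beta$, take the lowest tier containing a possible model of $\gamma$. Then $E$ *satisfies* the SC if the minimal models of $\alpha\wedge\gamma$ within that tier satisfy $\beta$, or if there is no such tier.

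We write $E(\varphi)$ for the least rank of a model of $\varphi$, with $E(\bot)=\infty$. For possible $u,v$, we write $u\ll v$ if $u$ lies in a lower tier than $v$. Interpretations are compared pointwise.

Empty ranks are allowed. Renumbering the nonempty tiers, and the nonempty ranks in each tier, consecutively from $0$ gives the *compression* $\overline E\le E$, which satisfies the same SCs.

The *epistemic interpretations* of [2] use only the tiers $0$ and $1$, without gaps inside either. There $\langle0,i\rangle$, $\langle1,i\rangle$ and $\infty$ are written $\langle \mathtt f,i\rangle$, $\langle\infty,i\rangle$ and $\langle\infty,\infty\rangle$. Allowing further tiers is suggested in the last section of [2].

For $c=\alpha\mid\!\sim_\gamma\beta$, define the *threshold*

$$\theta_c(E)=\min\{E(\alpha\wedge\gamma)^+,\ E(\gamma)^\uparrow\}.$$

It is monotone in $E$ and commutes with $\oplus k$. If $\theta_c(E)\ne\infty$, then $c$ has a *witness* $v$ in $E$: a model of $\alpha\wedge\gamma$ with $\theta_c(E)=E(v)^+$, or a model of $\gamma$ with $\theta_c(E)=E(v)^\uparrow$. In either case, for every $E'$ and $k\geq 0$,

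$$E(v)<\theta_c(E),\qquad\text{and}\qquad E'(v)\le E(v)\oplus k\ \text{ implies }\ \theta_c(E')\le\theta_c(E)\oplus k. \tag{W}$$

**Lemma 2.1.** $E$ satisfies $c$ iff $E(u)\ge\theta_c(E)$ for every $u$ falsifying $c$. The models of a KB are closed under $\oplus k$, under finite pointwise minima, and under *truncation*, which makes all valuations above a given tier impossible.

*Proof.* A model $u$ of $\alpha\wedge\gamma$ has $E(u)<\theta_c(E)$ iff it is possible, has rank $E(\alpha\wedge\gamma)$, and lies in the tier of $E(\gamma)$. These are the valuations that Definition 2.1 requires to satisfy $\beta$.

Closure under shifts and minima follows because $\theta_c$ commutes with shifts and is monotone. If a falsifier of $c$ survives a truncation, so does a witness for $c$, which lies below it. ∎

### 2.2. Minimal closure

A *ranked interpretation* maps valuations to $\mathbb N\cup\{\infty\}$. It satisfies $\alpha\mid\!\sim\beta$ if the minimal finitely ranked models of $\alpha$ satisfy $\beta$. Every finite set of such conditionals has a pointwise least ranked model, which defines its *rational closure* [9, 14, 16].

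Let $K$ be consistent, and let $R$ be the least ranked model of

$$K^\wedge=\{\alpha\wedge\gamma\mid\!\sim\beta\ :\ \alpha\mid\!\sim_\gamma\beta\in K\}.$$

A valuation $u$ is *plausible for $K$* if $R(u)$ is finite. A situation is plausible if it has a plausible model.

Casini et al. [2, Section 4] show that $K$ has a least epistemic model. It gives each plausible $u$ the rank $\langle0,R(u)\rangle$. Every other $u$ gets $\langle1,R'(u)\rangle$, or $\infty$ if $R'(u)=\infty$. Here $R'$ is the least ranked interpretation that sends the plausible valuations to $\infty$ and satisfies $\alpha\wedge\gamma\mid\!\sim\beta$ for each $\alpha\mid\!\sim_\gamma\beta\in K$ with implausible $\gamma$. The SCs satisfied by this model form the *minimal closure* of $K$.

This explains Example 1.1. The situations $b$ and $\top$ remain plausible after the dodo's extinction, so the statements attached to them play no part in $R'$.

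## 3. Neutrality

**Definition 3.1 (Method).** A *method* assigns to each consistent KB $K$ a tiered model $E_K$ with at least one possible valuation. Under the method, $K$ *entails* the SCs satisfied by $E_K$. An inconsistent KB entails everything.

The following postulates are called *neutrality* and *parsimony*.

> **(Neut)** If $K+\gamma$ is consistent and $\delta\models\gamma$, then $K+\gamma$ entails $\alpha\mid\!\sim_\delta\beta$ iff $K$ does.
>
> **(Pars)** The lowest nonempty tier of $E_K$ consists exactly of the valuations plausible for $K$.

Pars says that the agent believes no more than its KB forces it to. For the semantic form of Neut, say that two interpretations *agree on* $\gamma$ if the same models of $\gamma$ are possible in both, and the rank order and the relation $\ll$ among these models are the same in both.

**Lemma 3.1.** Two interpretations agree on $\gamma$ iff they satisfy the same SCs $\alpha\mid\!\sim_\delta\beta$ with $\delta\models\gamma$.

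*Proof.* Agreement suffices by Definition 2.1. Conversely, take cells over the atoms of $\gamma$ and those on which either interpretation depends. A cell $u$ is impossible iff $\top\mid\!\sim_u\bot$ holds. For distinct possible cells, $u$ has lower rank than $v$ iff $\top\mid\!\sim_{u\vee v}u$ holds, and $u\ll v$ iff $v\mid\!\sim_{u\vee v}\bot$ holds. ∎

The semantics itself supports Neut: a statement that rules out a situation places no constraint on what that situation is like.

**Proposition 3.1.** Suppose $K'=K\cup\{\gamma\mid\!\sim_\sigma\bot\}$ has a model in which some model of $\sigma$ is possible. Then every model of $K$ agrees on $\gamma\wedge\sigma$ with some model of $K'$.

*Proof.* Take such a model of $K'$, let $s$ be the lowest tier meeting $\sigma$, and truncate above $s$. In the resulting model $Z$, all models of $\gamma\wedge\sigma$ are impossible. If $E$ is a model of $K$, then so is $\min\{Z,E\oplus(s+1)\}$, by Lemma 2.1. This interpretation agrees with $E$ on $\gamma\wedge\sigma$ and satisfies $\gamma\mid\!\sim_\sigma\bot$. ∎

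For $\sigma=\top$ the hypothesis holds whenever $K+\gamma$ is consistent: give rank $\langle0,0\rangle$ to the valuations that falsify nothing, and $\infty$ to the rest. So monotonic entailment, which quantifies over all tiered models, is neutral. The difficulty lies in selecting a single model.

**Theorem 3.1.** Suppose a method satisfies Neut.

1. For every $n$, there is a consistent KB of $n$ extinction statements whose selected model has at least $n+1$ nonempty tiers. In particular, the method cannot use epistemic interpretations only.
2. There are two KBs with the same models and different consequences.

*Proof.* Fix $n\geq2$ and enough atoms to have more than $n$ cells. Let $K_0=\emptyset$. Given $K_j$, choose $z_j$ in the lowest nonempty tier of $E_{K_j}$. For $j<n$, let $\gamma_j$ be the disjunction of the cells of $z_0,\dots,z_j$, and put $K_{j+1}=K_j+\gamma_j$. All these KBs are consistent.

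We claim that $z_j\ll\dots\ll z_0$ in $E_{K_j}$. If this holds for $j$, the chain persists in $E_{K_{j+1}}$ by Neut. The lowest nonempty tier of that model contains no model of $\gamma_j$, so $z_{j+1}\ll z_j$. This proves (1).

The KBs $K_2$ and $\{\dagger\gamma_1\}$ have the same models, and $z_1\ll z_0$ in $E_{K_2}$. But $E_{\{\dagger\gamma_1\}}$ agrees on $\gamma_1$ with $E_\emptyset$, in which $z_0$ is in the lowest tier. This proves (2). ∎

Minimal closure was proposed as a base on which bolder entailments can be built. It is too bold to serve as a base for neutral ones.

**Theorem 3.2.** No method satisfying Neut and Pars entails the minimal closure of every KB.

*Proof.* Suppose one does, and let $K=\{d\mid\!\sim_d\neg f,\ \dagger\mathit{un}\}$. The minimal closure of $K$ contains $\mathit{un}\mid\!\sim_d\bot$. By Neut, $E_{K+d}$ satisfies this SC.

In the least epistemic model of $K+d$, the models of $d\wedge\neg f$ have rank $\langle1,0\rangle$ and those of $d\wedge f$ have rank $\langle1,1\rangle$. So $E_{K+d}$ also satisfies $f\vee\mathit{un}\mid\!\sim_d\neg f$.

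Consider the models of $d$ in the lowest tier of $E_{K+d}$ that meets $d$. By the first SC, none satisfies $\mathit{un}$. By the second, it follows that none satisfies $f$. Hence $K+d$ entails $f\mid\!\sim_d\bot$, and by Neut so does $K$. The lowest tier of $E_K$ therefore contains no model of $d\wedge f$. But $d\wedge f$ is plausible for $K$, contradicting Pars. ∎

Proposition 3.1 also invites a version of Neut for statements in situations other than $\top$. We state it with a restrictive proviso, which only strengthens the next theorem.

> **(SNeut)** If $K'=K\cup\{\gamma\mid\!\sim_\sigma\bot\}$ has a model in which all valuations are possible, then $E_K$ and $E_{K'}$ agree on $\gamma\wedge\sigma$.

**Theorem 3.3.** No method satisfies SNeut and Pars.

In contrast, Neut and Pars can be satisfied together, as we show next.

## 4. Reasoning neutrally with situated conditionals

Neut links the models of different KBs, so we must minimise over methods rather than over the models of one KB. We consider methods satisfying two postulates on fresh atoms.

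> **(Voc)** $E_K$ depends only on the atoms occurring in $K$.
>
> **(Irr)** Suppose $K+\gamma$ is consistent, $\dagger\gamma\notin K$, and the atom $p$ occurs in neither $K$ nor $\gamma$. Then $E_{K+(\gamma\vee p)}(u)=E_{K+\gamma}(u)$ whenever $u$ satisfies $\neg p$.

Irr says that also ruling out something never mentioned before does not alter the rank of a valuation in which that thing is absent.

Minimal closure satisfies both postulates. Voc is clear from its construction. For Irr, every model of $K+(\gamma\vee p)$ is a model of $K+\gamma$. Conversely, the least model of $K+\gamma$ becomes a model of $K+(\gamma\vee p)$ when the models of $p$ are made impossible.

Let $D$ be a finite set of SCs and $S$ a finite set of sentences. For a valuation $u$ and $T\subseteq S$, let $D(u)$ be the set of members of $D$ falsified by $u$, and $T(u)$ the set of members of $T$ true at $u$. Consider the following equations for a family of rank functions $(N_T)_{T\subseteq S}$, where the empty maximum is $\langle0,0\rangle$:

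$$N_T(u)=\Big(\max_{c\in D(u)}\theta_c\big(N_{T\setminus T(u)}\big)\Big)\oplus|T(u)|. \tag{$*$}$$

Informally, $(*)$ describes a game in which a defender has to account for $u$, given the beliefs that the members of $T$ are false. She pays one tier for each belief that $u$ violates, and those beliefs are then *deleted*. A challenger picks a conditional $\alpha\mid\!\sim_\gamma\beta$ falsified by $u$. The defender replies with a more typical valuation: a model of $\alpha\wedge\gamma$, at the cost of one rank, or a model of $\gamma$, at the cost of one tier. Play continues from her reply until no conditional is falsified.

**Lemma 4.1.** The system $(*)$ has exactly one solution. It depends only on the atoms of $D$ and $S$, and it lies below every family that satisfies $(*)$ with $\ge$ in place of $=$.

*Proof.* The right-hand side defines a monotone operator on a complete lattice. By the Knaster–Tarski theorem, there is a solution below all families satisfying the inequalities. The same theorem, applied to functions of the atoms of $D$ and $S$, gives a solution depending only on these atoms.

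It remains to prove uniqueness. For solutions $M$ and $N$, we show $M_T(u)\le N_T(u)$ by induction on the rank $N_T(u)$, which we may assume is not $\infty$. Let $T'=T\setminus T(u)$. Each $c\in D(u)$ has a witness $v$ in $N_{T'}$, and $N_{T'}(v)<N_T(u)$. By induction $M_{T'}(v)\le N_{T'}(v)$, so $\theta_c(M_{T'})\le\theta_c(N_{T'})$ by (W). Hence $M\le N$, and symmetrically $N\le M$. ∎

By uniqueness, $N_T$ is determined by $D$ and $T$, whatever the ambient set $S$. By Lemmas 2.1 and 4.1, $N_\emptyset$ is the least tiered model of $D$.

**Lemma 4.2.** If $\gamma\notin T$, then $N_{T\cup\{\gamma\}}(u)\le N_T(u)\oplus1$, with equality whenever $u$ satisfies $\gamma$.

*Proof.* Let $T'=T\setminus T(u)$. If $u$ satisfies $\gamma$, then both instances of $(*)$ refer to $N_{T'}$, and their shifts differ by one.

For the inequality in general, use induction on $N_T(u)\neq\infty$, over all $T\not\ni\gamma$ and all $u$. Suppose $u$ does not satisfy $\gamma$. Each $c\in D(u)$ has a witness in $N_{T'}$ of rank below $N_T(u)$. The induction hypothesis and (W) give $\theta_c(N_{T'\cup\{\gamma\}})\le\theta_c(N_{T'})\oplus1$. Now apply $(*)$. ∎

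**Definition 4.1 (Neutral Closure).** For a consistent KB $K$, let $S=\{\gamma:\dagger\gamma\in K\}$ and let $D$ consist of the other members of $K$. The *neutral model* of $K$ is $\mathcal N_K=N_S$. The SCs it satisfies form the *neutral closure* of $K$.

Call a KB *open* if each of its extinction statements has the form $\dagger(\gamma\vee p)$, where the atom $p$ has no other occurrence in the KB.

**Theorem 4.1.** The assignment $K\mapsto\mathcal N_K$ is a method satisfying Neut, Voc and Irr. Moreover, let $K\mapsto E_K$ be any method satisfying Neut and Voc.

1. For every consistent open $K$, we have $\mathcal N_K\le\overline{E_K}\le E_K$.
2. If the method also satisfies Irr, then $\mathcal N_K\le E_K$ for every consistent $K$.

Thus neutral closure is given by the unique least method satisfying Neut, Voc and Irr.

Neut speaks only of which conditionals are entailed. The counting of violated beliefs in $(*)$ is a consequence of minimising, and part (1) shows that it is not an effect of allowing empty ranks. Irr serves only to pass from open KBs to arbitrary ones.

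**Proposition 4.1.** Let $K$ be consistent and let $R$ be the least ranked model of $K^\wedge$. Then $\mathcal N_K(u)=\langle0,i\rangle$ iff $R(u)=i$. Hence neutral closure satisfies Pars, and it coincides with minimal closure on every plausible situation.

*Proof.* By Theorem 4.1, $\mathcal N_K$ is a model of $K$. If $u$ lies in tier $0$ and falsifies $\alpha\mid\!\sim_\gamma\beta\in K$, then Lemma 2.1 gives $\mathcal N_K(u)\ge\mathcal N_K(\alpha\wedge\gamma)^+$. So tier $0$, with all other valuations sent to $\infty$, is a ranked model of $K^\wedge$. Thus $\mathcal N_K(u)=\langle0,i\rangle$ implies $R(u)\le i$.

Conversely, we show by induction on $i$ that $R(u)=i$ implies $\mathcal N_K(u)\le\langle0,i\rangle$. Such a $u$ has $S(u)=\emptyset$. For each $c=\alpha\mid\!\sim_\gamma\beta$ in $D(u)$, some model $v$ of $\alpha\wedge\gamma$ has $R(v)<i$. By induction, $\theta_c(N_S)\le\langle0,i\rangle$. Now apply $(*)$. ∎

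**Example 4.1.** Take $K+d$ from Example 1.1. Its neutral model makes $d\wedge\neg b$ impossible. Any other valuation has rank $\langle t,i\rangle$, where $t$ counts the true atoms among $d$ and $\mathit{un}$, and $i$ is $1$ if $b\wedge\neg w$ holds and $0$ otherwise. Both $d\mid\!\sim_d w$ and $\mathit{un}\mid\!\sim_d\bot$ survive the extinction. A situation with both dodos and unicorns remains conceivable, in tier $2$.

## 5. Computing neutral entailment

Fix $D$ and $S$ as above, and put $B=(|D|+1)(|S|+1)$.

**Lemma 5.1.** If $N_T(u)\ne\infty$, then both of its coordinates are less than $B$.

*Proof.* If $D(u)\neq\emptyset$, choose a $c$ attaining the maximum in $(*)$ and a witness $v$ for it in $N_{T'}$, where $T'=T\setminus T(u)$. Repeat from $(T',v)$. The thresholds met along the way strictly decrease, so no pair $(c,T')$ recurs. The sets $T'$ form a chain, so there are at most $|D|(|S|+1)$ steps. Each step contributes one application of $^+$ or $^\uparrow$, and the shifts add up to at most $|S|$. ∎

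The following procedure decides whether $N_T(\varphi)\le\langle t,i\rangle$, for $0\le t,i\le B$.

**Algorithm 1.** $\mathtt{Below}(T,\varphi,\langle t,i\rangle)$

```
for each X ⊆ T with |X| ≤ t:
    s := t − |X|;   T' := T \ X
    Γ := {φ} ∪ X ∪ {¬δ : δ ∈ T'}
    for each (α |~_γ β) ∈ D:
        if not ( (i ≥ 1 and Below(T', α∧γ, ⟨s, i−1⟩))
              or (s ≥ 1 and Below(T', γ, ⟨s−1, B⟩)) ):
            add α∧γ → β to Γ
    if Γ is satisfiable: return true
return false
```

**Lemma 5.2.** $\mathtt{Below}(T,\varphi,r)$ returns true iff $N_T(\varphi)\le r$. Its recursion depth is at most $(B+1)^2$.

*Proof.* Every recursive call has a smaller rank in $\{0,\dots,B\}^2$. This bounds the depth and allows induction on $r=\langle t,i\rangle$.

By $(*)$, a valuation $u$ with $T(u)=X$ has $N_T(u)\le r$ iff $|X|\le t$ and $u$ falsifies no $c\in D$ with $\theta_c(N_{T'})>\langle s,i\rangle$. It therefore suffices to show that the disjunction in the algorithm expresses $\theta_c(N_{T'})\le\langle s,i\rangle$.

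By Lemma 5.1, the second disjunct expresses $N_{T'}(\gamma)^\uparrow\le\langle s,i\rangle$. The first expresses $N_{T'}(\alpha\wedge\gamma)^+\le\langle s,i\rangle$ when $i\ge1$. When $i=0$, this last inequality puts a model of $\gamma$ in a tier below $s$, so the second disjunct covers it. ∎

### 5.1. Computational complexity of neutral entailment

**Theorem 5.1.** Deciding whether an SC is in the neutral closure of a KB $K$ is PSPACE-complete. Hardness holds even when $K$ has $O(\log|K|)$ atoms and all statements, including the query, have the form $\dagger\gamma$ or $\alpha\mid\!\sim_\alpha\beta$. Without the bound on atoms, hardness also holds for open KBs. If $K$ has $k$ extinction statements, then $3^k\cdot|K|^{O(1)}$ satisfiability checks suffice.

With logarithmically many atoms, satisfiability is decidable in polynomial time, and hence so is minimal entailment, by the algorithm of [2]. The hardness in Theorem 5.1 therefore owes nothing to propositional logic. Unless $\Delta_2^{\mathrm P}=\mathrm{PSPACE}$, neutral closure has no polynomial-time reduction to classical checks. The same holds for every method that coincides with it on open KBs.

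### 5.2. Neutrality without minimality

A cheaper method is obtained by making the defender announce in advance all the beliefs she will give up. For $X\subseteq S$, let $L^X$ be the least tiered model of

$$D\cup\{\gamma\mid\!\sim_\gamma\bot:\gamma\in S\setminus X\},$$

which exists by Lemma 4.1. In other words, $L^X$ is the least model of $D$ in which the members of $S\setminus X$ have no possible models. Define the *retraction model*

$$\mathcal R_K=\min_{X\subseteq S}\big(L^X\oplus|X|\big).$$

**Theorem 5.2.** The assignment $K\mapsto\mathcal R_K$ is a method satisfying Neut, Voc, Irr and Pars. Its entailment problem is in $\Delta_2^{\mathrm P}$.

## 6. Related work

The closest work is that of Casini et al. [2], from which we take the language, the two-tier semantics, the suggestion of further tiers, and the use of pointwise minimisation. The last of these goes back to System Z [16] and the semantics of rational closure [9, 14]. Leisegang, Meyer and Varzinczak [15] have since adapted situated conditionals to standpoint logic. We know of no earlier study of neutrality for entailment from situated KBs.

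The idea that a counterfactual records what one would have expected before learning its antecedent to be false is discussed by Adams [1]. Neut is modelled on postulate C2 of Darwiche and Pearl [5], by which a revision preserves the order among the valuations it rejects. Moving those valuations as a block, as in Lemma 4.2, is the mechanism of Spohn's conditionalisation [17]. Kern-Isberner [11] extends such preservation principles to revision by conditionals, and Hunter [10] applies infinite-valued rankings to nearly counterfactual revision.

These revision operators act on a given ranking. In our setting the new ranking must still satisfy the old KB, and it may not depend on the order in which statements arrived. Shifting the models of $\gamma$ alone does not achieve this, because they may be the witnesses on which other valuations rely. The recursion in $(*)$ accounts for these dependencies.

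When $D$ is empty, both of our methods count violated beliefs. They are then cardinality versions of the premise semantics for counterfactuals [8, 12], and for literal beliefs they give Dalal's distance [4]. Lexicographic closure [13] also counts violations and is sensitive to the presentation of the KB. Theorem 3.1 shows that every neutral method has some such sensitivity.

The forms of conditional entailment classified by Eiter and Lukasiewicz [6] lie within the polynomial hierarchy. Our hardness proof adapts the encodings of quantified Boolean formulas used for coverage games by Chatterjee, de Alfaro and Majumdar [3], and for generalised reachability games by Fijalkow and Horn [7]. That such games are hard is known from their work. What is new here is that postulates on entailment force one to be played.

## 7. Concluding remarks

An agent can reason about a situation in a way that is unaffected by learning that the situation does not obtain. Under Voc and Irr there is exactly one most typical way of doing so, and it leaves reasoning about plausible situations untouched. It requires unboundedly many tiers, gives up some counterfactual conclusions of minimal closure, and is PSPACE-complete. The extra tiers also invalidate the postulate SubExp of [2]: in Example 4.1, $\dagger d$ and $\mathit{un}\mid\!\sim_d\bot$ hold, but $\top\mid\!\sim_{\mathit{un}\wedge d}\bot$ does not.

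Part of the construction fits within the original semantics. Concatenating all positive tiers of $\mathcal N_K$ gives an epistemic interpretation with the same tier $0$, the same possible valuations and the same rank order. It therefore satisfies the same statements of the forms $\alpha\mid\!\sim_\top\beta$ and $\alpha\mid\!\sim_\alpha\beta$, which are the only forms needed in Theorem 5.1.

Two questions remain open. We do not know whether a least method exists when Irr is dropped; if one does, Theorem 4.1 makes it coincide with neutral closure on open KBs. Nor do we know for which restricted families of situations $\sigma$ the postulate SNeut is compatible with Pars.

## Appendix A. Proofs

### Proof of Theorem 3.3

Suppose a method satisfies SNeut and Pars. Take seven distinct cells $u,v,w,x,y,y',z$ over three atoms. For a cell $e$ and a set $F$ of other cells, let $[e:F]$ be the statement

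$$\bigvee F\ \mid\!\sim_{\,e\vee\bigvee F}\ \bot .$$

It is falsified exactly by the cells in $F$. Put

$$a=[x:v,w,y'],\qquad b=[y:x,u,w],\qquad c=[z:u,v,y],\qquad b'=[y':z,u,w].$$

The KB $\{a,b,c\}$ has a model in which all valuations are possible: put $z,y,x$ in tiers $0,1,2$ and everything else in tier $3$. For $\{a,b',c\}$, use the order $x,y',z$. So SNeut applies to every addition of a statement within either KB.

Let $L$ be a subset of one of these two KBs. We claim that *two valuations falsifying the same members of $L$ are possible and lie in the same tier of $E_L$*. Delete those members one at a time. By SNeut, this changes neither the possibility of the two valuations nor their relative position. At the end they falsify nothing, so they are plausible, and Pars puts both in the lowest tier. This proves the claim.

In particular, each cell is possible and lies within one tier. Hence $[e:F]\in L$ implies that, in $E_L$, the cell $e$ lies in a lower tier than every member of $F$.

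In $\{a,b\}$, both $u$ and $x$ falsify only $b$, and $x\ll v$ by $a$. So $u\ll v$ in $E_{\{a,b\}}$. Since $u$ and $v$ both falsify $c$, SNeut gives $u\ll v$ in $E_{\{a,b,c\}}$.

In $\{b,c\}$, both $v$ and $y$ falsify only $c$, and $y\ll w$ by $b$. So $v\ll w$ in $E_{\{b,c\}}$. Since $v$ and $w$ both falsify $a$, SNeut gives $v\ll w$ in $E_{\{a,b,c\}}$.

Thus $u\ll w$ in $E_{\{a,b,c\}}$. Both $u$ and $w$ falsify $b$, so $u\ll w$ in $E_{\{a,c\}}$.

Exchanging $u$ with $w$, $x$ with $z$, and $y$ with $y'$ exchanges $a$ with $c$ and $b$ with $b'$. The same argument in $\{a,b',c\}$ therefore gives $w\ll u$ in $E_{\{a,c\}}$, a contradiction. ∎

### Proof of Theorem 4.1

*The neutral model is a model.* Let $u$ falsify $c\in D$, and put $k=|S(u)|$ and $S'=S\setminus S(u)$. Lemma 4.2 gives $N_S\le N_{S'}\oplus k$. Therefore

$$N_S(u)\ \ge\ \theta_c(N_{S'})\oplus k\ =\ \theta_c(N_{S'}\oplus k)\ \ge\ \theta_c(N_S),$$

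and $N_S$ satisfies $D$ by Lemma 2.1. Since $K$ is consistent, some valuation falsifies nothing, and $(*)$ gives it rank $\langle0,0\rangle$. No model of any $\gamma\in S$ lies in tier $0$. Hence $N_S$ also satisfies the extinction statements.

*Voc and Neut.* Voc follows from Lemma 4.1. Neut is trivial if $\dagger\gamma\in K$. Otherwise, Lemma 4.2 gives $\mathcal N_{K+\gamma}=\mathcal N_K\oplus1$ on the models of $\gamma$, and Lemma 3.1 applies.

*Irr.* Let $\gamma\notin S$, let $p$ be fresh, and put $\gamma'=\gamma\vee p$. For $T\subseteq S$, define $M_T=N_T$ and

$$M_{T\cup\{\gamma'\}}(u)=\begin{cases}N_{T\cup\{\gamma\}}(u)&\text{if } u \text{ satisfies } \neg p,\\ N_T(u)\oplus1&\text{if } u \text{ satisfies } p.\end{cases}$$

Neither $N_T$ nor $N_{T\cup\{\gamma\}}$ depends on $p$. By Lemma 4.2, making $p$ false never increases $M_{T\cup\{\gamma'\}}$. So this function and $N_{T\cup\{\gamma\}}$ give the same rank to every sentence without $p$. In particular, they have the same thresholds for all $c\in D$.

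We check that $M$ solves $(*)$ for $S\cup\{\gamma'\}$. Only the indices $T\cup\{\gamma'\}$ need attention.

- If $u$ satisfies $\gamma'$, the right-hand side is $N_T(u)\oplus1$. This equals $M_{T\cup\{\gamma'\}}(u)$ by definition if $p$ holds, and by Lemma 4.2 otherwise.
- If $u$ does not satisfy $\gamma'$, the right-hand side is $N_{T\cup\{\gamma\}}(u)$, by the equality of thresholds. This again equals $M_{T\cup\{\gamma'\}}(u)$.

By uniqueness, $\mathcal N_{K+\gamma'}=M_{S\cup\{\gamma'\}}$, which proves Irr.

*Part (1).* Let $K$ be consistent and open. For $T\subseteq S$, let $M_T$ now denote the compression of the model that the given method selects for $D\cup\{\dagger\gamma:\gamma\in T\}$. We claim that

$$M_T(u)\ \ge\ M_{T\setminus\{\gamma\}}(u)\oplus1\qquad\text{for every }\gamma\in T(u). \tag{1}$$

Let $p$ be the atom that occurs as a disjunct of $\gamma$ and nowhere else. By Voc, $M_{T\setminus\{\gamma\}}$ does not depend on $p$. Hence *each of its nonempty ranks contains a model of $\gamma$*. By Neut, $M_T$ and $M_{T\setminus\{\gamma\}}$ agree on $\gamma$.

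If $u$ is impossible in $M_{T\setminus\{\gamma\}}$, it is impossible in $M_T$, and (1) holds. Otherwise let $M_{T\setminus\{\gamma\}}(u)=\langle t,i\rangle$. Since this interpretation is compressed, models of $\gamma$ occupy $t$ tiers below that of $u$, and $i$ ranks below $u$ within its tier. By agreement, the same is true in $M_T$. In addition, $M_T$ satisfies $\dagger\gamma$, so its tier $0$ contains no model of $\gamma$. Thus $M_T(u)\ge\langle t+1,i\rangle$, proving (1).

Apply (1) once for each member of $T(u)$, and let $T'=T\setminus T(u)$. Since $M_{T'}$ is a model of $D$, Lemma 2.1 gives

$$M_T(u)\ \ge\ M_{T'}(u)\oplus|T(u)|\ \ge\ \Big(\max_{c\in D(u)}\theta_c(M_{T'})\Big)\oplus|T(u)|.$$

By Lemma 4.1, $\mathcal N_K=N_S\le M_S=\overline{E_K}$.

*Part (2).* Given a consistent $K$, replace each $\dagger\gamma$ in turn by $\dagger(\gamma\vee p_\gamma)$, with distinct fresh atoms $p_\gamma$. The result $K^\circ$ is consistent and open. Suppose $u$ makes every $p_\gamma$ false. Irr for both methods, together with part (1), gives

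$$\mathcal N_K(u)=\mathcal N_{K^\circ}(u)\le E_{K^\circ}(u)=E_K(u).$$

By Voc, neither $\mathcal N_K$ nor $E_K$ depends on the new atoms. So the inequality holds for every $u$. ∎

### Proof of Theorem 5.1

*Upper bounds.* Consistency is one satisfiability check. By Lemma 2.1, a query $\alpha\mid\!\sim_\gamma\beta$ is decided by the ranks of $\gamma$, $\alpha\wedge\gamma$ and $\alpha\wedge\gamma\wedge\neg\beta$ in $N_S$. By Lemmas 5.1 and 5.2, these ranks are found with polynomially many calls to $\mathtt{Below}$. The recursion has polynomial depth and each level uses polynomial space, so the problem is in PSPACE.

Alternatively, store the results of all calls. There are $3^{|S|}$ pairs $X\subseteq T\subseteq S$, at most $2|D|+3$ relevant sentences, and $(B+1)^2$ ranks. Each combination needs at most one satisfiability check.

*Lower bound.* We reduce from the truth of quantified Boolean formulas

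$$\Phi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m),$$

where $m\geq1$ and the clauses are nonempty. Over $\lceil\log_2(5n+3)\rceil$ atoms, choose distinct cells $q_0,\dots,q_n,r,z$, together with cells $a_\ell$ and $b_\ell$ for each of the $2n$ literals $\ell$.

For a cell $u$ and a nonempty set $A$ of other cells, let "$u$ needs $A$" be the SC $\varphi\mid\!\sim_\varphi\neg u$, where $\varphi=u\vee\bigvee A$. Only $u$ falsifies it. In any model $E$ of it we have $E(u)\geq E(\bigvee A)$, so its threshold is $E(\bigvee A)^+$.

Let $D$ consist of the following statements:

- if $Q_j=\exists$, then $q_{j-1}$ needs $\{a_{x_j},a_{\neg x_j}\}$;
- if $Q_j=\forall$, then $q_{j-1}$ needs $\{a_{x_j}\}$, and $q_{j-1}$ needs $\{a_{\neg x_j}\}$;
- for $\ell\in\{x_j,\neg x_j\}$, the cell $a_\ell$ needs $\{q_j\}$;
- for each clause $C$, the cell $q_n$ needs $\{b_\ell:\ell\in C\}$.

Put $\gamma_\ell=a_\ell\vee b_\ell\vee r$ for positive $\ell$, and $\gamma_\ell=a_\ell\vee b_\ell$ for negative $\ell$. Let $S$ consist of the $2n$ sentences $\gamma_\ell$ and the sentence $r$. The resulting KB is consistent, because $z$ falsifies nothing.

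Write $\tau_T(u)$ for the tier of $N_T(u)$. Each $N_T$ is a model of $D$, by Theorem 4.1. The "needs" relation is acyclic, so no rank is $\infty$, and $(*)$ gives

$$\tau_T(u)=|T(u)|+\max_{A:\ u\text{ needs }A}\ \min_{v\in A}\ \tau_{T\setminus T(u)}(v),$$

with the empty maximum equal to $0$.

Regard an assignment $\pi$ to $x_1,\dots,x_j$ as a set of $j$ literals, and put $T_\pi=S\setminus\{\gamma_\ell:\ell\in\pi\}$. We claim that $\tau_{T_\pi}(q_j)$ equals $n-j$ if the rest of $\Phi$ is true under $\pi$, and $n-j+1$ otherwise. The proof is by downward induction on $j$.

For $j=n$, the value $\tau_{T_\pi}(b_\ell)$ is $0$ if $\ell\in\pi$ and $1$ otherwise. So $\tau_{T_\pi}(q_n)$ is $0$ if every clause contains a literal of $\pi$, and $1$ otherwise.

For $j<n$ and $\ell\in\{x_{j+1},\neg x_{j+1}\}$, we have

$$\tau_{T_\pi}(a_\ell)=1+\tau_{T_{\pi\cup\{\ell\}}}(q_{j+1}).$$

The value $\tau_{T_\pi}(q_j)$ is the minimum of these two numbers if $Q_{j+1}=\exists$, and their maximum if $Q_{j+1}=\forall$. This proves the claim.

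Hence $q_0$ lies in tier $n$ of $N_S$ if $\Phi$ is true, and in tier $n+1$ otherwise. The cell $r$ satisfies exactly $n+1$ members of $S$ and falsifies nothing in $D$, so $N_S(r)=\langle n+1,0\rangle$. Therefore $q_0\vee r\mid\!\sim_{q_0\vee r}q_0$ is in the neutral closure iff $\Phi$ is true.

For open KBs, pass to $K^\circ$ as in the proof of Theorem 4.1, and conjoin all the literals $\neg p_\gamma$ to the premise and the situation of the query. By Irr, the answer is unchanged. ∎

### Proof of Theorem 5.2

*Method and Voc.* By Lemma 2.1, $\mathcal R_K$ is a model of $D$. A valuation falsifying nothing in $K$ has rank $\langle0,0\rangle$ in $L^\emptyset$. A model of $\gamma\in S$ is possible in $L^X$ only if $\gamma\in X$, so it is not in tier $0$ of $\mathcal R_K$. Hence $\mathcal R_K$ is a model of $K$ with a possible valuation. Voc follows from Lemma 4.1.

*Neut.* Let $\dagger\gamma\notin K$ and let $u$ satisfy $\gamma$. In the minimum defining $\mathcal R_{K+\gamma}(u)$, only the sets $X\cup\{\gamma\}$ with $X\subseteq S$ can give a value other than $\infty$. The least model belonging to such a set is $L^X$. Thus $\mathcal R_{K+\gamma}(u)=\mathcal R_K(u)\oplus1$.

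*Irr.* Compare corresponding terms in the minima for $K+\gamma$ and $K+(\gamma\vee p)$. The terms that retract the new statement are identical. In the other terms we have least models $L$ and $L'$ of the same $p$-free SCs, with $\gamma$ impossible in $L$ and $\gamma\vee p$ impossible in $L'$. Clearly $L\le L'$. Making the models of $p$ impossible in $L$ preserves the thresholds of all $p$-free SCs, so $L'\le L$ on the models of $\neg p$.

*Pars.* Let $R$ be the least ranked model of $K^\wedge$. Placing its finite ranks in tier $0$ and making all other valuations impossible gives a model of the set defining $L^\emptyset$. So every plausible valuation lies in tier $0$ of $\mathcal R_K$. No other valuation does, since $\mathcal N_K\le\mathcal R_K$ by Theorem 4.1, and Proposition 4.1 applies.

*Complexity.* By Lemma 5.1, applied with an empty set of sentences, the ranks of $L^X$ other than $\infty$ have coordinates at most $|K|$. Work with cells over the atoms of $K$ and $\varphi$. For $r\neq\infty$, we claim that $\mathcal R_K(\varphi)\le r$ iff there are $X\subseteq S$ and a model $E$ of $D$ such that:

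1. at most $|D|+1$ cells are possible in $E$, and their coordinates are at most $|K|$;
2. no possible cell satisfies a member of $S\setminus X$;
3. $E(\varphi)\oplus|X|\le r$.

Any such $E$ lies above $L^X$, which proves sufficiency. For necessity, take an $X$ attaining the minimum. Keep from $L^X$ one minimal cell satisfying $\varphi$ and one witness for each $c\in D$ whose threshold is not $\infty$. Make all other cells impossible. The thresholds for $D$ are unchanged, so the result is a model of $D$ satisfying (1)–(3).

Thus deciding $\mathcal R_K(\varphi)\le r$ is in NP. Only polynomially many ranks $r$ need to be tested, and the ranks of three sentences decide a query. The entailment problem is therefore in $\Delta_2^{\mathrm P}$. ∎
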